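\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}

\title{RVI Q-learning with Delayed $f(Q)$ Update:\\ An Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{HO24}: asynchronous RVI Q-learning with the Delayed $f(Q)$ Update converges almost surely. The original argument rests on the ODE theory of two-time-scale stochastic approximation, and its boundedness step uses an inequality that does not hold. Our proof has three components: (1) an explicit seminorm in which damped value iteration is a contraction, (2) a division of time into blocks, each acting as one damped iteration, and (3) a tracking estimate that does not require bounded iterates. The only theorems we import are Banach's fixed point theorem and the convergence of $L^2$-bounded martingales. No hypothesis is added, and several are removed.
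\end{abstract}

\section{Introduction}

Average reward reinforcement learning seeks a policy with the largest long-run reward per step. Its Bellman equation determines the Q function only up to a constant. RVI Q-learning \citep{ABB01} fixes this constant by subtracting an offset $f(Q)$ from every target. For the critic of their method RVI-SAC, \citet{HO24} replace the offset by a running average of noisy samples of $f(Q)$, which they call the Delayed $f(Q)$ Update. Their main theorem (Theorem 3.1, made precise in their Appendix C) states that the tabular algorithm converges almost surely when this average is clipped.

Their argument draws on four outside results: a theorem on asynchronous two-time-scale stochastic approximation \citep{KB99}, a boundedness theorem \citep{Tsi94}, a contraction property attributed to \citet{Gos04}, and the global stability of the RVI ODE \citep{WNS21}. It then analyzes a second, clipped ODE. The argument also has a gap. Their Section C.3.1 obtains boundedness from an inequality $\|TQ\|_\gamma\le\delta\|Q\|_\gamma+D$ with $\delta<1$, where $T$ is the undiscounted Bellman operator and $\|\cdot\|_\gamma$ is a weighted sup-norm. But $T(ce)=r+ce$, where $r$ is the reward vector and $e$ the all-ones vector, so the inequality fails as $c\to\infty$.

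Our goal is a direct proof of the whole theorem, boundedness included. The clipped offset is bounded, so a contraction modulo constants keeps the \emph{span} of $Q$ bounded, whatever the running average does. A bounded span is enough for the clipped average to track the clipped value of $f(Q)$. The same contraction then gives convergence modulo constants, and a scalar recursion determines the constant.

The contributions are the following.
\begin{itemize}
\item We write down a seminorm in which $(1-h)I+hT$ is a contraction for $0<h\le 1/2$. The verification takes a few lines.
\item We prove the theorem without ODEs and without any convergence or stability theorem for stochastic approximation.
\item We keep the full generality of the original statement, including non-monotone step sizes and noise whose variance grows with $Q$. We do not need ergodicity of the MDP, homogeneity of $f$, or the regularity conditions on the fast step size.
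\end{itemize}

\section{Preliminaries}

This section gives the setting and the algorithm. Notation is collected in Appendix~\ref{app:notation}. Each assumption is labelled with the assumptions of \citet{HO24}, abbreviated HO, that imply it.

\subsection{Markov Decision Process}

Let $(\cS,\cA,r,p)$ be a finite MDP. We write $i,j$ for state/action pairs and $d=|\cS||\cA|$ for their number. The pair $i$ has reward $r(i)$ and next-state distribution $p(\cdot|i)$.

\begin{assumption}[HO, C.11]\label{as:reach}
Some state $s^\circ$ is reached with positive probability from every initial state under every stationary policy.
\end{assumption}

\subsection{Average Reward Reinforcement Learning}

The average reward of a stationary policy $\pi$ is $\lim_{m}\frac1m\E_\pi\sum_{n<m}r(S_n,A_n)$, and $\rho^*$ denotes its maximum over $\pi$. Thus $|\rho^*|\le\|r\|$. For $Q\in\R^d$, put
\[
V_Q(s)=\max_a Q(s,a),\qquad (TQ)(i)=r(i)+\sum_s p(s|i)V_Q(s),\qquad T_hQ=(1-h)Q+hTQ .
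\]
Both $T$ and $T_h$ commute with adding a constant vector, and $T$ is $1$-Lipschitz in the sup-norm. The optimal Bellman equation is $Tq=q+\rho^*e$. Appendix~\ref{app:contraction} includes a proof that it is solvable and that $\rho^*$ does not depend on the initial state.

\subsection{RVI Q-learning with Delayed $f(Q)$ Update}

\begin{assumption}[HO, 2.2]\label{as:f}
The function $f:\R^d\to\R$ is Lipschitz, and there is $u>0$ such that $f(Q+ce)=f(Q)+cu$ for all $Q$ and $c$.
\end{assumption}

Fix $\eta>0$, let $G=\|r\|+\eta$, and let $g$ clip a real number to $[-G,G]$. At time $k\ge0$ a pair $\phi_k$ is selected. Given $\phi_k$ and the earlier pairs and next states, a next state $S'_k$ is drawn from $p(\cdot|\phi_k)$. A sample $f(Q_k;X_k)=f(Q_k)+w_k$ is also observed. With step sizes $a(\cdot)$ and $b(\cdot)$, set
\[
\nu(k,i)=\sum_{m=0}^k\ind(\phi_m=i),\qquad \bar b_k=b(\nu(k,\phi_k)),\qquad B(k)=\sum_{m=0}^k b(m).
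\]
Starting from any $\xi_0$ and $Q_0$, the algorithm is
\begin{align}
\xi_{k+1}&=\xi_k+a(k)\bigl(f(Q_k)+w_k-\xi_k\bigr),\label{eq:xi}\\
Q_{k+1}(i)&=Q_k(i)+\bar b_k\ind(\phi_k=i)\bigl(r(i)-g(\xi_k)+V_{Q_k}(S'_k)-Q_k(i)\bigr).\label{eq:Q}
\end{align}

\begin{assumption}[HO, C.1]\label{as:noise}
There are a constant $K$ and a filtration $(\cF_k)$ such that $Q_k$ is $\cF_k$-measurable, $w_k$ is $\cF_{k+1}$-measurable, $\E[w_k|\cF_k]=0$, and $\E[w_k^2|\cF_k]\le K(1+\|Q_k\|^2)$.
\end{assumption}

\begin{assumption}[HO, C.4 and C.5]\label{as:step}
The deterministic positive sequences $a(k)$ and $b(k)$ are square-summable but not summable, and $b(k)/a(k)\to0$. For each $x\in(0,1)$,
\[
\sup_k \frac{b(\lfloor xk\rfloor)}{b(k)}<\infty
\qquad\text{and}\qquad
\frac{B(\lfloor xk\rfloor)}{B(k)}\to1 .
\]
\end{assumption}

\begin{assumption}[HO, C.15]\label{as:visit}
There is $\Delta>0$ such that $\liminf_k\nu(k,i)/(k+1)\ge\Delta$ almost surely for every $i$. Let $N(k,x)=\min\{m>k:\bar b_{k+1}+\dots+\bar b_m\ge x\}$. For all $x>0$ and all $i,j$, the ratio
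\begin{equation}\label{eq:ratio}
\sum_{m=\nu(k,i)}^{\nu(N(k,x),i)}b(m)\Bigg/\sum_{m=\nu(k,j)}^{\nu(N(k,x),j)}b(m)
\end{equation}
almost surely has a limit as $k\to\infty$.\footnote{The definition of $\bar b$ in HO's Assumption C.15 omits the outer $b(\cdot)$. We follow their Assumption C.3, which C.15 specializes.}
\end{assumption}

\section{Proposed Proof}

\begin{theorem}[Stated by \citealp{HO24}]\label{thm:main}
Let Assumptions \ref{as:reach}--\ref{as:visit} hold. Exactly one $q^*\in\R^d$ satisfies $Tq^*=q^*+\rho^*e$ and $f(q^*)=\rho^*$. Almost surely, $Q_k\to q^*$ and $\xi_k\to\rho^*$.
\end{theorem}

We state the three components in Sections \ref{sec:contraction}--\ref{sec:tracking}. Appendix~\ref{app:proof} proves them and deduces the theorem.

\subsection{Contraction of Damped Value Iteration}\label{sec:contraction}

We rank the pairs by their distance from $s^\circ$. Let
\[
L_0=\{s^\circ\},\qquad L_{n+1}=L_n\cup\{s:\ p(L_n|s,a)>0\text{ for every }a\}.
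\]
If $L_{n+1}=L_n\ne\cS$, then every state outside $L_n$ has an action that surely stays outside $L_n$, contrary to Assumption~\ref{as:reach}. Hence $L_{|\cS|-1}=\cS$, and every pair has a level
\[
\ell(i)=\min\{n:\ p(L_n|i)>0\}\le|\cS|-1 .
\]
Let $3\theta$ be the smallest positive transition probability, and define the seminorm
\[
|x|_*=\max_{i,j}\frac{x(i)-x(j)}{1-\theta^{\,1+\ell(i)+\ell(j)}} .
\]
Since $\theta\le1/3$, we have $\spn(x)\le|x|_*\le\frac32\spn(x)$.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $\kappa=\theta^{2|\cS|-1}$. For $0<h\le1/2$ and all $Q,Q'$,
\[
|T_hQ-T_hQ'|_*\le(1-\kappa h)\,|Q-Q'|_* .
\]
\end{lemma}

\subsection{Blocks of Asynchronous Updates}

For $h\in\{1/2,1/3,\dots\}$, we cut time into blocks by closing a block as soon as its step sizes add up to at least $dh$:
\[
n_0=1,\qquad n_{t+1}=N(n_t-1,dh)+1,\qquad I_t=\{n_t,\dots,n_{t+1}-1\}.
\]
Part (i) of the next lemma says that a late block weights the transitions as $T_h$ does. Part (ii) says that the step sizes actually used for $Q$ are negligible next to those for $\xi$.

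\begin{lemma}[Step sizes]\label{lem:blocks}
Almost surely:
\begin{enumerate}
\item[(i)] $\sum_{k\in I_t}\bar b_k\ind(\phi_k=i,\,S'_k=s)\to h\,p(s|i)$ as $t\to\infty$, for all $h$, $i$ and $s$;
\item[(ii)] $\bar b_{k-1}=o(a(k))$.
\end{enumerate}
\end{lemma}

\subsection{Tracking by the Delayed $f(Q)$ Update}\label{sec:tracking}

We measure the error of $\xi_k$ relative to the size of $Q_k$. Because of the clipping, this weak estimate will be enough.

\begin{lemma}[Tracking]\label{lem:tracking}
Almost surely, if $\|Q_k-Q_{k-1}\|=o(a(k))$, then $\xi_k-f(Q_k)=o(1+\|Q_k\|)$.
\end{lemma}

\section{Related Works}

RVI Q-learning is due to \citet{ABB01}. \citet{WNS21} enlarged the class of functions $f$, and \citet{WYS24} treated weakly communicating MDPs. These analyses use ODEs. Treating the constant direction by a separate scalar equation is an idea of \citet{ABB01}, also used by \citet{HO24}, and our last step is a discrete form of it. Comparing a block of updates with one Euler step is the classical idea behind the ODE method. The fact that step sizes indexed by visit counts equalize the rates of the coordinates is due to \citet{Bor98}. We reprove it in Lemma~\ref{lem:blocks}(i).

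Boundedness is commonly obtained from the criterion of \citet{BM00}. See \citet{YWS24} for an asynchronous version and \citet{MCLZ26} for a two-time-scale version. These results do not directly close the gap noted in the Introduction. They require the origin to attract all solutions of a rescaled ODE, but the clipped offset vanishes under the rescaling, and every constant vector becomes an equilibrium. We know of no earlier complete proof of Theorem~\ref{thm:main}.

The closest work to Lemma~\ref{lem:contraction} is \citet{CCSW26}. Under the same reachability condition, they show that the Bellman operator of a lazy version of the MDP is a one-step contraction in a suitable seminorm. Their seminorm is a supremum over horizons and policies, and their proof uses multi-step hitting estimates. Our lemma concerns the damped operator of the original MDP and uses closed-form weights. The weights are a pairwise analogue of the layered weights of \citet{Tse90} for shortest path problems, and the level-zero case of the proof is the usual overlap argument for span contraction \citep[Section 6.6]{Put94}. The measure argument in Lemma~\ref{lem:blocks}(ii) is adapted from the uniformity theorems of regular variation \citep{BGT87}.

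Finite-time bounds are known for related algorithms without a delayed offset. These include asynchronous methods under an assumed span contraction \citep{CN25} or with lazy sampling \citep{CCSW26}, and synchronous RVI Q-learning \citep{KCSB26}.

\section{Conclusion}

We proved the almost sure convergence of RVI Q-learning with the Delayed $f(Q)$ Update by applying one contraction estimate twice: first to bound the span of the error, and then to make it small. Boundedness of the iterates is a consequence of the proof and is never needed as an input. Rates of convergence and weakly communicating MDPs are left for future work.

\appendix

\section{Mathematical Notations}\label{app:notation}

\begin{itemize}
\item $e$ is the all-ones vector, and $\ind(\cdot)$ is the indicator of an event.
\item $\|x\|=\max_i|x(i)|$ is the sup-norm, and $\spn(x)=\max_ix(i)-\min_ix(i)$ is the span.
\item Constants $C$, and those implied by $O(\cdot)$, may depend on the problem data and the sample path. They never depend on $h$, $k$ or $t$. The threshold in ``for large $t$'' may also depend on $h$.
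\end{itemize}

\section{Convergence Proof}\label{app:proof}

\subsection{Contraction (Lemma \ref{lem:contraction}) and the point $q^*$}\label{app:contraction}

\begin{proof}[Proof of Lemma \ref{lem:contraction}]
Put $x=Q-Q'$, $y=V_Q-V_{Q'}$, $z=TQ-TQ'$ and $c=|x|_*$. Then
\[
\min_a x(s,a)\le y(s)\le\max_a x(s,a),\qquad z(i)=\sum_sp(s|i)y(s).
\]
So all entries of $x$, $y$ and $z$ lie in one interval of length $\spn(x)\le c$. Fix $i,j$ and let $n=\ell(i)+\ell(j)$. We claim that
\begin{equation}\label{eq:claim}
x(i)+z(i)-x(j)-z(j)\le(2-3\theta^{n+1})\,c .
\end{equation}
\begin{itemize}
\item If $n=0$, both $p(\cdot|i)$ and $p(\cdot|j)$ give mass at least $3\theta$ to $s^\circ$. Hence $z(i)-z(j)\le(1-3\theta)c$. Add $x(i)-x(j)\le c$.
\item If $\ell(i)>0$, then $p(s|i)\ge3\theta$ for some $s\in L_{\ell(i)}\setminus L_{\ell(i)-1}$. Every pair $(s,a)$ has level below $\ell(i)$, so $y(s)-x(j)\le(1-\theta^n)c$. Averaging over the next state gives $z(i)-x(j)\le(1-3\theta^{n+1})c$. Add $x(i)-z(j)\le c$.
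\item If $\ell(j)>0$, the same reasoning gives $x(i)-z(j)\le(1-3\theta^{n+1})c$. Add $z(i)-x(j)\le c$.
\end{itemize}
This proves \eqref{eq:claim}. Since $2-3\theta^{n+1}\le(2-\theta^{n+1})(1-\theta^{n+1})$ and $\theta^{n+1}\ge\kappa$, we get $|x+z|_*\le(2-\kappa)c$. The lemma follows because $T_hQ-T_hQ'=(1-2h)x+h(x+z)$.
\end{proof}

Apply Banach's theorem to $T_{1/2}$ on $\R^d/\R e$. It gives a vector $q$, unique up to constants, such that $Tq-q$ is a constant vector $\rho e$. Under any policy and from any initial state,
\[
\E\,r(S_n,A_n)=\rho+\E\bigl[q(S_n,A_n)-V_q(S_{n+1})\bigr]\le\rho+\E\bigl[V_q(S_n)-V_q(S_{n+1})\bigr],
\]
with equality for a greedy policy. Averaging over $n$ shows that $\rho=\rho^*$. By Assumption~\ref{as:f}, exactly one translate $q^*$ of $q$ has $f(q^*)=\rho^*$. This is the first assertion of Theorem~\ref{thm:main}.

Any $Q$ can be written as $q^*+ce+v$ with $\|v\|\le\spn(Q-q^*)$, and then $f(Q)=\rho^*+cu+O(\|v\|)$. Therefore
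\begin{equation}\label{eq:norm}
\|Q-q^*\|=O\bigl(\spn(Q-q^*)+|f(Q)-\rho^*|\bigr).
\end{equation}

\subsection{Step sizes (Lemma \ref{lem:blocks})}

By Assumption~\ref{as:visit}, almost surely
\begin{equation}\label{eq:counts}
\Delta k/2\le\nu(k-1,i)\le k\qquad\text{for all $i$ and all large $k$.}
\end{equation}

\begin{proof}[Proof of (i)]
There are countably many $h$, so we may fix one. Since $\bar b_k\to0$ and $\sum_k\bar b_k=\infty$, the blocks are finite and $\sum_{k\in I_t}\bar b_k\to dh$. The weight of pair $i$ in block $t$ is
\[
\sigma_t(i)=\sum_{k\in I_t}\bar b_k\ind(\phi_k=i)=B(\nu(n_{t+1}-1,i))-B(\nu(n_t-1,i)).
\]
For $k=n_t-1$ and $x=dh$, the numerator in \eqref{eq:ratio} is $\sigma_t(i)+o(1)$. These $d$ numerators have convergent ratios and their total tends to $dh$, so each $\sigma_t(i)$ has a limit $\sigma(i)$. Averaging over blocks gives $B(\nu(n_t-1,i))/t\to\sigma(i)$. By \eqref{eq:counts} and Assumption~\ref{as:step}, $B(\nu(n_t-1,i))/B(n_t)\to1$. Thus $\sigma(i)=\lim_tB(n_t)/t$ is the same for all $i$, and so it equals $h$.

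The partial sums of
\[
\sum_k\bar b_k\ind(\phi_k=i)\bigl(\ind(S'_k=s)-p(s|i)\bigr)
\]
form a martingale with second moments at most $\sum_mb(m)^2$. The series therefore converges almost surely, and its sum over $I_t$ tends to zero. Together with $\sigma_t(i)\to h$, this proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Let $n=\nu(k-1,\phi_{k-1})$. It suffices to show $b(n)=O(b(k))$. For nonincreasing $b$ this is immediate from \eqref{eq:counts} and Assumption~\ref{as:step}. The following argument covers general $b$.

If $d=1$, then $n=k$. If $d\ge2$, then \eqref{eq:counts} and $\sum_i\nu(k-1,i)=k$ show that $\lambda=(n+1)/k$ lies in $[\delta,1-\delta]$ for large $k$, where $\delta=\Delta/4$. The Borel sets
\[
\Gamma_M=\{x\in(0,1)\setminus\mathbb{Q}:\ b(\lfloor xm\rfloor)\le Mb(m)\text{ for all }m\}
\]
increase to $(0,1)\setminus\mathbb{Q}$. Fix $M$ such that $(0,1)\setminus\Gamma_M$ has measure less than $\delta^2/2$. The map $x\mapsto\lambda/x$ is a $(1/\delta)$-Lipschitz involution of $(\lambda,1)$. So the set of $x\in(\lambda,1)$ with $x\notin\Gamma_M$ or $\lambda/x\notin\Gamma_M$ has measure less than $(1+1/\delta)\delta^2/2\le\delta\le1-\lambda$. Hence there are $x,y\in\Gamma_M$ with $xyk=n+1$. As $x$ is irrational, $xk-1<\lfloor xk\rfloor<xk$, which gives $\lfloor y\lfloor xk\rfloor\rfloor=n$. Thus $b(n)\le Mb(\lfloor xk\rfloor)\le M^2b(k)$.
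\end{proof}

\subsection{Tracking (Lemma \ref{lem:tracking})}

\begin{proof}
Let $R_k=1+\|Q_k\|$. By Assumptions \ref{as:noise} and \ref{as:step}, the partial sums of $\sum_ka(k)w_k/R_k$ form an $L^2$-bounded martingale. So the tails $\omega_k=\sum_{m\ge k}a(m)w_m/R_m$ almost surely exist and tend to zero. Put
\[
U_k=\xi_k-f(Q_{k-1})+R_{k-1}\omega_k .
\]
By hypothesis, $f(Q_k)-f(Q_{k-1})$ and $R_k-R_{k-1}$ are $o(a(k))$. Substituting $a(k)w_k=R_k(\omega_k-\omega_{k+1})$ into \eqref{eq:xi} gives
\begin{align*}
U_{k+1}&=(1-a(k))\bigl(\xi_k-f(Q_k)+R_k\omega_k\bigr)+a(k)R_k\omega_k\\
&=(1-a(k))U_k+o(a(k)R_k).
\end{align*}
Hence, for each $\epsilon>0$ and all large $k$,
\[
|U_{k+1}|-\epsilon R_k\le(1-a(k))\bigl(|U_k|-\epsilon R_{k-1}\bigr).
\]
Since $a(k)\to0$ and $\sum_ka(k)=\infty$, it follows that $\limsup_k(|U_k|-\epsilon R_{k-1})\le0$. As $\epsilon$ is arbitrary and $R_k\ge1$, we have $U_k=o(R_k)$, and so $\xi_k-f(Q_k)=o(R_k)$.
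\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a sample path on which the conclusions of Lemmas \ref{lem:blocks} and \ref{lem:tracking} hold. The rest of the proof is deterministic. For a given $h$, write
\[
Y_t=Q_{n_t},\qquad E_t=|Y_t-q^*|_*,\qquad W(Q)=2G+\spn(Q).
\]

\subsubsection{Boundedness of the span}

Update \eqref{eq:Q} changes one coordinate, by at most $\bar b_kW(Q_k)$. Hence $W(Q_{k+1})\le(1+\bar b_k)W(Q_k)$. For large $t$ the step sizes in $I_t$ add up to at most $2dh\le d$, so
\begin{equation}\label{eq:within}
W(Q_k)=O(W(Y_t)),\qquad\|Q_k-Y_t\|=O(hW(Y_t))\qquad(k\in I_t).
\end{equation}
Now sum \eqref{eq:Q} over $I_t$. The expression $r(i)+V_Q(s)-Q(i)$ is $2$-Lipschitz in $Q$, and its absolute value is at most $W(Q)$. In this expression, replace $Q_k$ by $Y_t$ using \eqref{eq:within}. Then replace the total weight of each transition $(i,s)$ by $hp(s|i)$. By Lemma~\ref{lem:blocks}(i), this changes each weight by at most $h^2$ for large $t$. We obtain
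\begin{equation}\label{eq:block}
Y_{t+1}(i)=(T_hY_t)(i)-\sum_{k\in I_t}\bar b_k\ind(\phi_k=i)\,g(\xi_k)+O(h^2W(Y_t)).
\end{equation}
The sum is $O(h)$ because $|g|\le G$. Also $W(Y_t)=O(1+E_t)$, and $T_hq^*-q^*$ is a constant vector. Lemma~\ref{lem:contraction} therefore gives, for large $t$,
\[
E_{t+1}\le(1-\kappa h+Ch^2)E_t+Ch .
\]
For one choice of $h$ with $Ch<\kappa$, this shows that $E_t$ is bounded. By \eqref{eq:within}, $\sup_kW(Q_k)<\infty$. This supremum does not involve $h$, so from now on we absorb it into the constants and let $h$ be arbitrary again.

\subsubsection{Removal of the delay}

We now have $\|Q_k-Q_{k-1}\|=O(\bar b_{k-1})=o(a(k))$ by Lemma~\ref{lem:blocks}(ii). Since the span is bounded, \eqref{eq:norm} gives $1+\|Q_k\|=O(1+|f(Q_k)|)$. So Lemma~\ref{lem:tracking} yields
\begin{equation}\label{eq:relative}
\xi_k-f(Q_k)=o(1+|f(Q_k)|).
\end{equation}
Along the times with $|f(Q_k)|\le G+1$, this difference tends to zero. At all other sufficiently late times, $\xi_k$ and $f(Q_k)$ are clipped to the same endpoint. Thus $g(\xi_k)-g(f(Q_k))\to0$.

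With \eqref{eq:within}, this gives $g(\xi_k)=g(f(Y_t))+O(h)$ for $k\in I_t$ and large $t$. Each pair has weight $h+O(h^2)$ in such a block, so \eqref{eq:block} becomes
\begin{equation}\label{eq:sync}
Y_{t+1}=T_hY_t-h\,g(f(Y_t))\,e+O(h^2).
\end{equation}

\subsubsection{Convergence of the iteration}

The seminorm ignores the multiple of $e$ in \eqref{eq:sync}, so Lemma~\ref{lem:contraction} gives $E_{t+1}\le(1-\kappa h)E_t+O(h^2)$. Hence
\begin{equation}\label{eq:span}
E_t=O(h)\qquad\text{for large }t.
\end{equation}
The map $Q\mapsto TQ-Q$ is Lipschitz and unchanged by adding constants, so $TY_t-Y_t=\rho^*e+O(h)$. Put $z_t=f(Y_t)$. Then \eqref{eq:sync} reads $Y_{t+1}=Y_t-h(g(z_t)-\rho^*)e+O(h^2)$, and applying $f$ gives
\[
z_{t+1}=z_t-uh\bigl(g(z_t)-\rho^*\bigr)+O(h^2).
\]
Let $\epsilon_t=|z_t-\rho^*|$. The function $g$ is nondecreasing, $1$-Lipschitz, and equal to the identity on $[\rho^*-\eta,\rho^*+\eta]$. So $g(z_t)-\rho^*$ has the sign of $z_t-\rho^*$, and its absolute value lies between $\min(\epsilon_t,\eta)$ and $\epsilon_t$. For $uh\le1$ and large $t$, it follows that
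\[
\epsilon_{t+1}\le\epsilon_t-uh\min(\epsilon_t,\eta)+Ch^2 .
\]
Take $h$ so small that also $Ch<u\eta$. While $\epsilon_t>\eta$, it falls by at least $h(u\eta-Ch)$ at each step. Once $\epsilon_t\le\eta$, we have $\epsilon_{t+1}\le(1-uh)\epsilon_t+Ch^2\le\eta$. Thus $\limsup_t\epsilon_t\le Ch/u$.

Combining this with \eqref{eq:span}, \eqref{eq:norm} and \eqref{eq:within} gives $\limsup_k\|Q_k-q^*\|=O(h)$. Letting $h\to0$ proves $Q_k\to q^*$. Finally, \eqref{eq:relative} gives $\xi_k\to f(q^*)=\rho^*$. \qed

\end{document}
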